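\documentclass[12pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,mathtools,mathrsfs,a4wide,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Airy}{\mathsf{A}}
\newcommand{\Cl}{\mathscr{C}}
\newcommand{\Tl}{\mathscr{T}}
\newcommand{\Nl}{\mathscr{N}}
\newcommand{\ud}{\mathrm{d}}
\newcommand{\sym}{\mathrm{sym}}
\newcommand{\loc}{\mathrm{loc}}
\newcommand{\Huno}{\mathcal{H}^1}
\DeclareMathOperator{\Div}{Div}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\inc}{inc}
\DeclareMathOperator{\cof}{cof}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spt}{supp}

\title[Incompatible elasticity on arbitrary planar domains]{Incompatible elasticity on arbitrary planar domains, and a sharp separation condition for infinitely many cores}
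\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Cesana, Fabbrini, and Morandotti characterized the equilibrium of a smooth isotropic planar body with finitely many circular dislocation and disclination cores by a minimum problem for the Airy potential. We prove such a characterization for every bounded planar domain, every bounded and uniformly positive elasticity tensor, and defects given by measures on the holes. Their class of competitors, the potentials that are affine on each hole, remains correct for infinitely many holes of any shape, provided these have disjoint collars of width proportional to their diameters and accumulate inside the body only on a set of zero length. In this setting we also determine which Burgers vectors and Frank angles admit an equilibrium. The separation condition is sharp: if the relative width of the collars tends to zero with the radius, however slowly, the equivalence fails for some sequence of circular cores converging to a point.
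\end{abstract}

\maketitle

\section{Introduction}
An elastic body with holes can be stressed although no load acts on it. Michell \cite{Michell} found the conditions under which an Airy potential in a multiply connected region comes from a single-valued displacement, and he observed that the potential has affine data on each traction-free boundary curve. Volterra \cite{Volterra} studied the states in which the displacement changes by a rigid motion around a hole. In the plane, the translational part of this motion is an edge dislocation and the rotational part is a wedge disclination. We refer to \cite{Yavari} for the compatibility conditions, and to \cite{CL,CDLM} for the core radius approach, in which a small disk is removed around each defect.

Cesana, Fabbrini, and Morandotti \cite{CFM} gave this picture a variational form. Let $U$ be obtained from a smooth, bounded, simply connected set $\Omega\subset\R^2$ by removing finitely many disjoint closed disks $\overline B{}^i$ of radius $\varepsilon$, and let the elasticity tensor $\CC$ be constant and isotropic. Their main theorem states that a strain $\epsilon$ solves
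\begin{equation}\label{eq:system}
\begin{cases}
\Div\CC\epsilon=0,\quad \inc\epsilon=0&\text{in }U,\\
\CC\epsilon\,n=0&\text{on }\partial U,\\
\epsilon\text{ has Frank angle $s^i$ and Burgers vector $b^i$}&\text{around each }B^i,
\end{cases}
\end{equation}
exactly when $\CC\epsilon=\Airy v\coloneqq\cof\nabla^2v$, where $v$ minimizes
\begin{equation}\label{eq:Iold}
\frac12\int_U\CC^{-1}\Airy v:\Airy v\,\ud x+\sum_i\frac1{2\pi\varepsilon}\int_{\partial B^i}\big(s^iv+\langle\nabla v,\Pi b^i\rangle\big)\,\ud\Huno
\end{equation}
in the class $\Cl(U)$ of functions of $H^2_0(\Omega)$ that are affine on each hole. Here $\Pi(w_1,w_2)=(w_2,-w_1)$. Together with Le\'on Baldelli, they extended the result to piecewise $C^2$ Lipschitz outer boundaries \cite[Theorem~2.2]{FCLM}. There the cores are still finitely many disks, the material is homogeneous and isotropic, and the passage between the two formulations assumes additional regularity of the solution.

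These hypotheses exclude cracks, composite materials, and families of defects that accumulate at a point or at the boundary. In this paper we remove them and find how far the class $\Cl(U)$ can be kept. Our main result, Theorem~\ref{thm:main}, has three parts.

First, on \emph{every} bounded domain, and for measurable anisotropic $\CC$, equilibrium is equivalent to a minimum problem for the Airy potential. The competitors form the closure $\Cl_0(U)$ of the smooth potentials whose Hessian has compact support in $U$.

Second, $\Cl_0(U)=\Cl(U)$ if the holes are \emph{separated} in the sense of Definition~\ref{def:sep}. This covers all finitely connected domains. It also covers infinitely many holes with disjoint collars of width proportional to their diameters, which may accumulate on $\partial\Omega$, on finitely many other holes, and on a set of zero length. No regularity is required of any boundary, so Korn's inequality may fail. Proposition~\ref{prop:exist} adds necessary and sufficient conditions on the defects for an equilibrium to exist, with energy bounds that do not depend on the number or the shapes of the holes.

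Third, the separation cannot be weakened, even for circular cores. If a core of radius $r$ is only required to have a collar of width $\omega(r)r$, then the theorem of \cite{CFM} extends to all sequences of cores converging to a point if and only if $\liminf_{r\to0}\omega(r)>0$. In the opposite case there are configurations for which \eqref{eq:system} has several solutions of finite energy, and minimization in $\Cl(U)$ selects a wrong one.

Several ingredients come from earlier work. The description of compatible strains by duality is due to Ting \cite{Ting} and, on arbitrary open sets, to Moreau \cite{Moreau}. Lemma~\ref{lem:dual} is a version with defects. Chambolle \cite{Chambolle} combined the Airy potential with Hedberg's theorem to prove that $H^1$ displacements are dense in the energy space when the complement of the domain has finitely many components. For finitely many holes, our description of traction-free stresses is in substance his. The treatment of scalar conjugate functions in Proposition~\ref{prop:stress} follows ideas used for Neumann problems in \cite{BV,GT}. For infinitely many holes, the difficulty is that a cut-off function does not preserve the property of being affine on the holes. We overcome it by local corrections, in the spirit of Tartar's restriction operator \cite{Tartar}. For the sharpness we separate $\Cl(U)$ from $\Cl_0(U)$ by a linear functional, as in Zhikov's examples of the Lavrentiev phenomenon \cite{Zhikov}. Our functional comes from a conservation law on a self-similar circle packing.

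Section~\ref{sec:prel} sets up the two formulations. Section~\ref{sec:main} contains the main theorem and its proof, and Section~\ref{sec:concl} some conclusions. Three technical lemmas are proved in the Appendix.

\section{Preliminaries}\label{sec:prel}
Throughout, $U\subset\R^2$ is a bounded, connected, open set. We denote by $\Omega$ the complement of the unbounded component of $\R^2\setminus U$, and we set $K\coloneqq\Omega\setminus U$. The set $\Omega$ is bounded, open, and simply connected. The components of $K$ are compact, and we call them the \emph{holes} of $U$. A hole may be a single point, and there may be uncountably many holes.

The elasticity tensor is a measurable field of symmetric linear maps of $\R^{2\times2}_\sym$ such that, for some $c_0>0$,
\begin{equation}\label{eq:ell}
c_0|M|^2\le\CC(x)M:M\le c_0^{-1}|M|^2\qquad\text{for a.e.\ $x\in U$ and all }M\in\R^{2\times2}_\sym.
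\end{equation}
Strains and stresses take values in $\R^{2\times2}_\sym$. We write
\[
\inc\epsilon=\epsilon_{11,22}-2\epsilon_{12,12}+\epsilon_{22,11},\qquad \Airy v=\cof\nabla^2v=\Pi^\top\nabla^2v\,\Pi .
\]
The rigid motions are the maps $x\mapsto B+s\Pi x$, with $B\in\R^2$ and $s\in\R$. The space of displacements of finite energy is
\[
LD(U)\coloneqq\{u\in H^1_\loc(U;\R^2):\nabla^\sym u\in L^2(U)\}.
\]
Functions in $H^2_0(\Omega)$ are extended by zero, and this space is normed by $\|\nabla^2v\|_{L^2}$.

We use the $H^1$ capacity, for which we refer to \cite{AH}, and ``q.e.'' means outside a set of zero capacity. Functions in $H^1(\R^2)$ are taken quasi-continuous, and functions in $H^2(\R^2)$ are taken continuous. Points have zero capacity. Sets of zero capacity are $\Huno$-null, so they have dense complement in every connected set with more than one point. For an affine function $a$ and a closed set $E$ we write
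\[
v\doteq a\ \text{ on }E\qquad\text{if $v=a$ on $E$ and $\nabla v=\nabla a$ q.e.\ on $E$.}
\]
Hedberg's theorem \cite[Theorem~9.1.3]{AH} states that, for $v\in H^2(\R^2)$ and any open set $V$,
\begin{equation}\label{eq:hedberg}
v\in H^2_0(V)\quad\Longleftrightarrow\quad v\doteq0\ \text{ on }\R^2\setminus V.
\end{equation}

\subsection{Defects in arbitrary domains: stress-strain formulation}
Let $\epsilon\in L^2_\loc(U)$ satisfy $\inc\epsilon=0$ in distributions. On each disk compactly contained in $U$ we have $\epsilon=\nabla^\sym u$ for some $u\in H^1$, unique up to a rigid motion \cite{Ciarlet}. Continuation along a loop $\gamma\subset U$ therefore changes $u$ by a rigid motion $m_\epsilon(\gamma)$. This is additive and depends only on the homology class of $\gamma$. If $\epsilon$ is smooth, then $m_\epsilon(\gamma)(x)=B+s\Pi x$, where, summing over repeated indices,
\begin{equation}\label{eq:CV}
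s=\int_\gamma(\epsilon_{1q,2}-\epsilon_{q2,1})\,\ud x_q,\qquad B_r=\int_\gamma[\epsilon_{rc}-x_q(\epsilon_{rc,q}-\epsilon_{cq,r})]\,\ud x_c.
\end{equation}
Indeed, writing $\nabla u=\epsilon+\vartheta\Pi$, the integrands are $\ud\vartheta$ and $\ud(u-\vartheta\Pi x)_r$.

A \emph{contour} is a smooth Jordan curve $\gamma\subset U$, oriented counter-clockwise. The region $D_\gamma$ that it encloses is compactly contained in $\Omega$.

\begin{definition}
A \emph{defect distribution} is a pair $(\alpha,\theta)$ of locally finite Radon measures on $\Omega$, with values in $\R^2$ and $\R$, concentrated on $K$. It is \emph{regular} if $|\alpha|\in H^{-1}(\Omega)$ and $|\theta|(\Omega)<\infty$. A strain $\epsilon\in L^2_\loc(U)$ \emph{carries} $(\alpha,\theta)$ if $\inc\epsilon=0$ in $U$ and, for every contour $\gamma$,
\begin{equation}\label{eq:period}
m_\epsilon(\gamma)(x)=m_{\alpha,\theta}(\gamma)(x)\coloneqq\alpha(D_\gamma)+\int_{D_\gamma}\Pi(x-y)\,\ud\theta(y).
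\end{equation}
A strain $\epsilon\in L^2(U)$ that carries $(\alpha,\theta)$ is a \emph{weak solution} if
\begin{equation}\label{eq:vw}
\int_U\CC\epsilon:\nabla^\sym u\,\ud x=0
\end{equation}
for all $u\in H^1(U;\R^2)$. It is an \emph{equilibrium} if \eqref{eq:vw} holds for all $u\in LD(U)$.
\end{definition}

Both notions express $\Div\CC\epsilon=0$ and $\CC\epsilon\,n=0$, and they agree on Lipschitz domains by Korn's inequality. By Lemma~\ref{lem:dual} below, two strains in $L^2(U)$ that carry the same defects differ by an element of $\nabla^\sym LD(U)$. Hence the equilibria are exactly the minimizers of the elastic energy $\frac12\int_U\CC\epsilon:\epsilon\,\ud x$ among the strains carrying $(\alpha,\theta)$.

\subsection{Defects in arbitrary domains: Airy potential formulation}
For an open set $V\subset\Omega$, let
\[
\Tl(V)\coloneqq\{\phi\in C_c^\infty(\Omega):\spt\nabla^2\phi\subset V\},
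\]
and let $\Cl_0(V)$ be its closure in $H^2_0(\Omega)$. The class of \cite{CDLM,CFM} takes the form
\[
\Cl(U)\coloneqq\left\{v\in H^2_0(\Omega):\ \begin{aligned}&\nabla^2v=0\text{ a.e.\ on $K$, and on each hole $H$}\\&v\doteq a_H\text{ for some affine function }a_H\end{aligned}\right\}.
\]
For countably many holes, the first requirement follows from the second. On functions of $H^2_0(\Omega)$ whose Hessian vanishes a.e.\ on $K$, the map $\Airy$ is an isometry into $L^2(U)$, and
\[
(v,w)\coloneqq\int_U\CC^{-1}\Airy v:\Airy w\,\ud x
\]
is an equivalent inner product. For $v\in\Tl(U)$ we define
\begin{equation}\label{eq:I}
\I(v)\coloneqq\frac12(v,v)+L(v),\qquad L(v)\coloneqq\int_\Omega v\,\ud\theta+\int_\Omega\langle\nabla v,\Pi\,\ud\alpha\rangle .
\end{equation}
A nonnegative measure $\mu\in H^{-1}(\Omega)$ vanishes on sets of zero capacity, and $H^1_0(\Omega)$ maps continuously into $L^1(\mu)$. For a regular distribution, formula \eqref{eq:I} therefore defines $L$ as a bounded functional on all of $H^2_0(\Omega)$. Each hole $H$ other than a point has positive capacity, so it supports a probability measure $\nu_H\in H^{-1}(\Omega)$.

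We pair a rigid motion $m(x)=B+s\Pi x$ with an affine function $a$ by
\begin{equation}\label{eq:pair}
\{m,a\}\coloneqq s\,a(x)+\langle\Pi m(x),\nabla a\rangle=s\,a(0)+\langle\Pi B,\nabla a\rangle .
\end{equation}
This pairing is nondegenerate.

\begin{lemma}\label{lem:dual}
A strain $\epsilon\in L^2_\loc(U)$ carries $(\alpha,\theta)$ if and only if
\begin{equation}\label{eq:dual}
\int_U\epsilon:\Airy\phi\,\ud x+L(\phi)=0\qquad\text{for all }\phi\in\Tl(U).
\end{equation}
It carries $(0,0)$ if and only if $\epsilon=\nabla^\sym u$ for some $u\in H^1_\loc(U;\R^2)$.
\end{lemma}
\begin{proof}
Every compact subset of $U$ lies in a connected open set $V\Subset U$ bounded by disjoint contours, an outer one $\gamma_0$ and inner ones $\gamma_1,\dots,\gamma_k$. A function $\phi\in\Tl(V)$ vanishes on and outside $\gamma_0$, and it equals an affine function $a_j$ near $\overline D_{\gamma_j}$ for $j\ge1$. If $\inc\epsilon=0$, then Lemma~\ref{lem:stokes} and \eqref{eq:period}, \eqref{eq:I}, \eqref{eq:pair} give
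\[
\int_U\epsilon:\Airy\phi\,\ud x+L(\phi)=\sum_{j=1}^k\{m_{\alpha,\theta}(\gamma_j)-m_\epsilon(\gamma_j),a_j\}.
\]
So \eqref{eq:dual} is necessary. Conversely, \eqref{eq:dual} with $\phi\in C_c^\infty(U)$ gives $\inc\epsilon=0$. Given a contour $\gamma$, take for $V$ a thin ring with inner boundary $\gamma$. Multiplying by a cut-off function, we can realize any affine function as $a_1$, and \eqref{eq:period} follows.

Finally, the inner contours generate the first homology group of $\overline V$. Thus $m_\epsilon$ vanishes on all contours if and only if it vanishes on all loops, that is, if and only if the local displacements continue to a single-valued one.
\end{proof}

\subsection{Separated holes}
\begin{definition}\label{def:sep}
The holes of $U$ are \emph{separated} if $K$ is a disjoint union $K_*\cup Z\cup\bigcup_{i\in I}F^i$, with $I$ at most countable, such that:
\begin{enumerate}
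\item[(a)] $K_*$ is a finite union of holes, and each $F^i$ is a nonempty finite union of holes;
\item[(b)] $Z$ is relatively closed in $\Omega_*\coloneqq\Omega\setminus K_*$, $\Huno(Z)=0$, and each compact subset of $\Omega_*\setminus Z$ meets only finitely many $F^i$;
\item[(c)] there are $\lambda\in(0,1]$ and compact connected sets $\Gamma^i\supset F^i$, of diameters $d_i>0$, whose collars $N^i\coloneqq\{x:\dist(x,\Gamma^i)<\lambda d_i\}$ are pairwise disjoint subsets of $\Omega_*\setminus Z$.
\end{enumerate}
\end{definition}
The sets $K_*$, $Z$, and $I$ may be empty, so finitely many holes are always separated. The basic infinite case is that of single holes $F^i=\Gamma^i$. Larger groups $F^i$ allow, for example, dipoles whose two cores are arbitrarily close.

\section{Main results}\label{sec:main}
\begin{theorem}\label{thm:main}
Let $U\subset\R^2$ be a bounded, connected, open set, let $\CC$ satisfy \eqref{eq:ell}, and let $(\alpha,\theta)$ be a defect distribution.
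\begin{enumerate}
\item[(I)] An equilibrium exists if and only if $\I$ is bounded below on $\Tl(U)$. This holds for every regular distribution. When it holds, $\I$ extends continuously to $\Cl_0(U)$ and has a unique minimizer $\hat v$ there, and the only equilibrium is the strain $\hat\epsilon$ given by
\[
\CC\hat\epsilon=\cof\nabla^2\hat v .
\]
If $\epsilon^{\mathrm{in}}\in L^2_\loc(U)$ carries $(\alpha,\theta)$, then $\hat\epsilon-\epsilon^{\mathrm{in}}=\nabla^\sym u$ for some $u\in H^1_\loc(U;\R^2)$, unique up to rigid motions.
\item[(II)] If the holes are separated, then $\Cl_0(U)=\Cl(U)$ and every weak solution is an equilibrium. Thus, in \textup{(I)}, $\hat\epsilon$ is the unique weak solution and $\hat v$ is the unique minimizer of $\I$ in $\Cl(U)$.
\item[(III)] Fix a bounded simply connected domain $\Omega\ni0$ and a function $\omega\colon(0,\infty)\to(0,1]$. Consider the domains
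\begin{equation}\label{eq:round}
U=\Omega\setminus\Big(\{0\}\cup\bigcup_{i=1}^\infty\overline B_{r_i}(\xi^i)\Big),\qquad\xi^i\to0,
\end{equation}
for which the disks $B_{(1+\omega(r_i))r_i}(\xi^i)$ are pairwise disjoint subsets of $\Omega\setminus\{0\}$. The conclusion of \textup{(II)} holds for all of them if and only if
\[
\liminf_{r\to0}\omega(r)>0 .
\]
If this lower limit is zero, one of these domains has the following properties for every $\CC$. The problem without defects has a nonzero weak solution. Moreover, for a single dislocation or disclination in a suitable core, the minimizer of $\I$ in $\Cl(U)$ exists and has strictly larger elastic energy than the equilibrium.
\end{enumerate}
\end{theorem}
\begin{proof}
The argument occupies the rest of this section. Section~\ref{sec:stress} identifies the traction-free stresses and deduces (I). Part (II) is Proposition~\ref{prop:sep}. Part (III) is proved at the end of Section~\ref{sec:sharp}, from the description of weak solutions in Proposition~\ref{prop:count} and the construction in Proposition~\ref{prop:pack}.
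\end{proof}

\begin{remark}
To recover the theorem of \cite{CFM}, spread $b^i$ and $s^i$ uniformly over the circle $\partial B^i$. This distribution is regular, and \eqref{eq:I} becomes \eqref{eq:Iold}. Condition \eqref{eq:period} says that the integrals \eqref{eq:CV} around $B^i$ equal $s^i$ and $b^i$, where $x$ has to be measured from the center of $B^i$. For constant $\CC$ and smooth $\partial\Omega$, elliptic regularity gives $\hat v\in C^\infty(\overline U)$. By Lemma~\ref{lem:dual}, the superposition of fundamental solutions used in \cite{CFM} is an admissible $\epsilon^{\mathrm{in}}$.
\end{remark}

\subsection{Traction-free stresses and mechanical equilibrium}\label{sec:stress}
Let $\Sigma$ and $\Sigma_w$ be the orthogonal complements in $L^2(U;\R^{2\times2}_\sym)$ of $\nabla^\sym LD(U)$ and of $\nabla^\sym H^1(U;\R^2)$, respectively.

\begin{proposition}\label{prop:stress}
For every $U$ we have
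\begin{equation}\label{eq:chain}
\Airy\Cl_0(U)=\Sigma\subset\Sigma_w\subset\Airy\Cl(U).
\end{equation}
In particular, $\Cl_0(U)\subset\Cl(U)$. If there are at most countably many holes, then $\Sigma_w=\Airy\Cl(U)$.
\end{proposition}
\begin{proof}
Lemma~\ref{lem:dual} gives $\nabla^\sym LD(U)=(\Airy\Tl(U))^\perp$. Taking complements proves the equality in \eqref{eq:chain}. The first inclusion is clear.

\smallskip
\noindent\emph{Step 1 (the last inclusion).} Let $\sigma\in\Sigma_w$. Its extension by zero is divergence free in $\R^2$, so it equals $\Airy v$ for some $v\in H^2_\loc(\R^2)$. After subtracting an affine function, $v$ vanishes outside a disk containing $\overline\Omega$. Let $g$ be one of the three functions
\[
\partial_1v,\qquad\partial_2v,\qquad v-\langle x,\nabla v\rangle .
\]
Then $\nabla g=\nabla^2v\,\Pi m$, where $m$ is the rigid motion with $\Pi m=e_1$, $e_2$, or $-x$, respectively. Hence $\sigma m=-\Pi\nabla g$. Testing $\sigma$ with $fm$ gives
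\begin{equation}\label{eq:scalar}
\int_U\langle\Pi\nabla g,\nabla f\rangle\,\ud x=0\qquad\text{for all }f\in H^1(U).
\end{equation}
By truncation, \eqref{eq:scalar} holds for all $f\in H^1_\loc(U)$ with $\nabla f\in L^2(U)$. By de Rham's theorem \cite[Chapter~I, \S1]{Temam}, these gradients form the orthogonal complement of the divergence-free fields in $C_c^\infty(U;\R^2)$. So $\Pi\nabla g$ is an $L^2$ limit of such fields. We write them as $\Pi\nabla\psi_n$, with $\psi_n\in C_c^\infty(\R^2)$.

Each $\psi_n$ is constant on each hole and vanishes outside $\Omega$. Since $\nabla g=0$ a.e.\ outside $U$, we have $\psi_n\to g$ in $H^1(\R^2)$, and q.e.\ along a subsequence. Thus $g$ is q.e.\ constant on each hole and vanishes q.e.\ outside $\Omega$. Using all three choices of $g$, we find on each hole an affine $a$ with $v=a$ and $\nabla v=\nabla a$ q.e. If the hole is not a point, continuity gives $v\doteq a$ on it. On a point this condition holds with a constant $a$. In the same way $v\doteq0$ outside $\Omega$. By \eqref{eq:hedberg}, $v\in\Cl(U)$.

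\smallskip
\noindent\emph{Step 2 (countably many holes).} Let $v\in\Cl(U)$. The rows of $\Airy v$ are $\Pi\nabla\partial_2v$ and $-\Pi\nabla\partial_1v$. It therefore suffices to prove \eqref{eq:scalar} for $g=\partial_1v,\partial_2v$ and bounded $f\in H^1(U)$.

There are open sets $G$ of arbitrarily small capacity such that the restriction of $g$ to $\R^2\setminus G$ is continuous, constant on each hole, and zero outside $\Omega$. For such sets choose $0\le\psi\le1$, equal to $1$ on $G$, with $H^1$ norm tending to zero with the capacity. Then $(1-\psi)f\to f$ in $H^1(U)$. So we may fix $G$ and assume that $f=0$ on $G\cap U$.

The set $E\coloneqq g(\R^2\setminus(U\cup G))$ is compact and countable. Choose $T_k\in C^1(\R)$ with $0\le T_k'\le1$, such that $T_k'=0$ where $\dist(\cdot,E)\le1/k$ and $T_k'=1$ where $\dist(\cdot,E)\ge2/k$. The set
\[
C_k\coloneqq\{x\notin G:\dist(g(x),E)\ge1/k\}
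\]
is a compact subset of $U$. Let $\eta\in C_c^\infty(U)$ equal $1$ near $C_k$. Then $\nabla((1-\eta)f)=0$ a.e.\ on $(G\cap U)\cup C_k$, while $\nabla T_k(g)=0$ a.e.\ on the rest of $U$. Consequently
\[
\int_U\langle\Pi\nabla T_k(g),\nabla f\rangle\,\ud x=\int_U\langle\Pi\nabla T_k(g),\nabla(\eta f)\rangle\,\ud x=0 .
\]
Since $\nabla g=0$ a.e.\ on $g^{-1}(E)$, we have $\nabla T_k(g)\to\nabla g$ in $L^2$, and \eqref{eq:scalar} follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}\textup{(I)}]
The functional $\I$ is bounded below on $\Tl(U)$ exactly when $L$ is bounded there for the $H^2_0$ norm. This is so for regular distributions and, by \eqref{eq:dual}, whenever an equilibrium exists. If $L$ is bounded, it extends to $\Cl_0(U)$. Then $\I$ has a unique minimizer $\hat v\in\Cl_0(U)$, characterized by
\begin{equation}\label{eq:EL}
(\hat v,\phi)+L(\phi)=0\qquad\text{for all }\phi\in\Tl(U).
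\end{equation}
By \eqref{eq:chain}, a strain satisfies \eqref{eq:vw} on $LD(U)$ exactly when it equals $\CC^{-1}\Airy v$ with $v\in\Cl_0(U)$. By Lemma~\ref{lem:dual}, this strain carries $(\alpha,\theta)$ exactly when $v$ satisfies \eqref{eq:EL}. Finally, $\hat\epsilon-\epsilon^{\mathrm{in}}$ carries $(0,0)$, so the last assertion also follows from Lemma~\ref{lem:dual}.
\end{proof}

\subsection{The class of competitors for separated holes}
\begin{lemma}\label{lem:finite}
Let $V\subset\Omega$ be open and let $v\in H^2_0(\Omega)$. Suppose that $\R^2\setminus V$ is the disjoint union of a closed set, on which $v\doteq0$, and of compact sets $E_1,\dots,E_k\subset\Omega$, with $v\doteq a_j$ on $E_j$ for affine functions $a_j$. Then $v\in\Cl_0(V)$.
\end{lemma}
\begin{proof}
Take $\eta_j\in C_c^\infty(V\cup E_j)$ equal to $1$ near $E_j$. Then $\eta_ja_j\in\Tl(V)$, and $v-\sum_j\eta_ja_j\in H^2_0(V)\subset\Cl_0(V)$ by \eqref{eq:hedberg}.
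\end{proof}

\begin{lemma}\label{lem:null}
Let $V\subset\Omega$ be open, and let $Z$ be relatively closed in $V$ with $\Huno(Z)=0$. Every $\phi\in\Tl(V)$ is the limit, in $H^2$ and in $C^1$, of functions of $\Tl(V\setminus Z)$ supported in a fixed compact subset of $\Omega$.
\end{lemma}
\begin{proof}
Almost every circle with a given center misses $Z$. We can therefore cover the compact set $Z\cap\spt\nabla^2\phi$ by a finite union $O\Subset V$ of open disks whose boundaries miss $Z$. Then $Z'\coloneqq Z\cap O$ is compact.

We claim that there are smooth functions $\psi_n$, with $\nabla^2\psi_n=0$ near $Z'$, that converge to $\phi$ in $H^2(O)$ and $C^1(\overline O)$. We can approximate $\phi$ in $C^2$ on a large disk by polynomials, and these are linear combinations of powers of linear forms. So it suffices to approximate $f(\langle x,e\rangle)$, with $f$ smooth and $|e|=1$. The projection $\{\langle z,e\rangle:z\in Z'\}$ is a compact null set. Choose smooth functions $0\le\eta_n\le1$ that vanish near it and tend to $1$ a.e. Define $f_n$ by $f_n''=\eta_nf''$, $f_n(0)=f(0)$, and $f_n'(0)=f'(0)$. The functions $f_n(\langle x,e\rangle)$ prove the claim.

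Let $\chi\in C_c^\infty(O)$ equal $1$ near $Z'$. The functions $\phi+\chi(\psi_n-\phi)$ have the required properties.
\end{proof}

\begin{proposition}\label{prop:sep}
If the holes are separated, then $\Cl_0(U)=\Cl(U)$ and $\Sigma=\Sigma_w$.
\end{proposition}
\begin{proof}
\emph{Step 1 (a correction operator).} Fix $\xi^i\in\Gamma^i$. For $w\in H^2_0(\Omega)$, let $\pi_iw$ be the affine function with the same mean value and mean gradient as $w$ on $B_{\lambda d_i/2}(\xi^i)$. Lemma~\ref{lem:collar} provides $\chi_i\in C_c^\infty(N^i)$, equal to $1$ within distance $\lambda d_i/2$ of $\Gamma^i$, such that
\begin{equation}\label{eq:Ri}
R_iw\coloneqq\chi_i(w-\pi_iw)\quad\text{satisfies}\quad\|\nabla^2R_iw\|_{L^2}\le C_\lambda\|\nabla^2w\|_{L^2(N^i)} .
\end{equation}
The collars are disjoint. Hence $\sum_iR_iw$ converges in $H^2_0(\Omega)$, and
\[
Pw\coloneqq w-\sum_iR_iw
\]
defines an operator on $H^2_0(\Omega)$ of norm at most $1+C_\lambda$. Near $\Gamma^i$ we have $Pw=\pi_iw$.

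\smallskip
\noindent\emph{Step 2 ($P$ maps $\Cl_0(\Omega_*)$ into $\Cl_0(U)$).} Let $\phi\in\Tl(\Omega_*\setminus Z)$. Disjointness of the collars gives $\sum_id_i^2<\infty$. Together with (b), this shows that only finitely many $N^i$ meet $\spt\nabla^2\phi$. On each of the others, which is connected, $\phi$ is affine and so $R_i\phi=0$. Thus $P\phi\in\Tl(\Omega_*\setminus Z)$. As $P\phi$ is affine near every $F^i$, it belongs to $\Tl(U)$. The claim follows from Lemma~\ref{lem:null} and the continuity of $P$.

\smallskip
\noindent\emph{Step 3 (conclusion).} Let $v\in\Cl(U)$. Lemma~\ref{lem:finite} gives $v\in\Cl_0(\Omega_*)$, so $Pv\in\Cl_0(U)$. On each of the finitely many holes $H\subset F^i$ we have $R_iv\doteq a_H-\pi_iv$. The rest of $\R^2\setminus U$ is the closed set $\R^2\setminus(U\cup N^i)$, near which $R_iv$ vanishes. Lemma~\ref{lem:finite} gives $R_iv\in\Cl_0(U)$. Therefore $v=Pv+\sum_iR_iv\in\Cl_0(U)$, and all the spaces in \eqref{eq:chain} coincide.
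\end{proof}

\subsection{Admissible defects and cell formulas}
We now make the existence criterion in (I) explicit.

\begin{proposition}\label{prop:exist}
\textup{(i)} If there are finitely many holes, an equilibrium exists if and only if $\alpha(H)=0$ for every hole $H$ that is a single point.

\textup{(ii)} Let the holes be separated, with $K_*=\emptyset$ and with each $F^i=\Gamma^i$ a single hole. Let $\alpha=\sum_ib^i\delta_{\xi^i}$ and $\theta=\sum_is^i\delta_{\xi^i}$, with $\xi^i\in\Gamma^i$, be locally finite in $\Omega$. Define $\tilde\alpha$ and $\tilde\theta$ by spreading each mass uniformly over $B_{\lambda d_i/2}(\xi^i)$. An equilibrium exists if and only if $\ell\coloneqq\tilde\theta-\curl\tilde\alpha\in H^{-2}(\Omega)$, and then
\[
C^{-1}\|\ell\|^2_{H^{-2}(\Omega)}\le\int_U\CC\hat\epsilon:\hat\epsilon\,\ud x\le C\|\ell\|^2_{H^{-2}(\Omega)},
\]
where $C$ depends only on $\lambda$ and $c_0$.
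\end{proposition}
\begin{proof}
(i) On $\Tl(U)$, the functional $L$ depends on $\alpha$ only through the vectors $\alpha(H)$. If these vanish on the point holes, we may replace $\alpha$ by $\sum_H\alpha(H)\nu_H$ and obtain a regular distribution. Suppose instead that $\{\xi\}$ is a hole with $b=\alpha(\{\xi\})\ne0$. Let $\phi=\eta\,\langle\Pi b,x-\xi\rangle$, where $\eta\in C_c^\infty(U\cup\{\xi\})$ equals $1$ near $\xi$. Then $\phi\in\Tl(U)\cap H^2_0(U)$ by \eqref{eq:hedberg}, and $L(\phi)=|b|^2$. Since $L$ vanishes on $C_c^\infty(U)$, it is unbounded.

(ii) By \eqref{eq:EL} and \eqref{eq:ell}, it suffices to compare the norm $\|L\|$ of $L$ on $\Tl(U)$ with the norm $\|\ell\|$ of $\ell$ on $C_c^\infty(\Omega)$, allowing the value $+\infty$. We have
\[
\ell(w)=\sum_i\big(s^i(\pi_iw)(\xi^i)+\langle\nabla\pi_iw,\Pi b^i\rangle\big).
\]
Hence $\ell(\phi)=L(P\phi)$ for $\phi\in\Tl(\Omega\setminus Z)$. As $\ell$ is a distribution of order at most one, Lemma~\ref{lem:null} gives $\|\ell\|\le(1+C_\lambda)\|L\|$.

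Conversely, let $\phi\in\Tl(U)$ equal the affine function $a^i$ near $\Gamma^i$, and put $c^i\coloneqq a^i-\pi_i\phi$. Only finitely many $c^i$ are nonzero. The function $R_i\phi\in C_c^\infty(B_{2d_i}(\xi^i))$ equals $c^i$ near $\Gamma^i$, so
\[
d_i^{-1}|c^i(\xi^i)|+|\nabla c^i|\le C\|\nabla^2R_i\phi\|_{L^2}.
\]
The first term is bounded by the Sobolev inequality. For the second, integrate $|\nabla^2R_i\phi|^2$ along the lines that cross a diameter of $\Gamma^i$ at a right angle. Each of them meets $\Gamma^i$ and contributes at least $|\nabla c^i|^2/(4d_i)$. By \eqref{eq:Ri} and the bounds on $\chi_i$, the function $\tilde\phi\coloneqq\phi+\sum_i\chi_ic^i$ satisfies $\|\nabla^2\tilde\phi\|_{L^2}\le C'_\lambda\|\nabla^2\phi\|_{L^2}$. Moreover $\pi_i\tilde\phi=a^i$ for all $i$. Thus $L(\phi)=\ell(\tilde\phi)$, and $\|L\|\le C'_\lambda\|\ell\|$.
\end{proof}

\begin{remark}
The cell formulas of \cite{CFM} persist in case (i). For each hole $H$ take $\eta_H\in C_c^\infty(U\cup H)$ equal to $1$ near $H$. Project $\eta_H$, $\eta_Hx_1$, and $\eta_Hx_2$ (only $\eta_H$ if $H$ is a point) onto the orthogonal complement of $H^2_0(U)$ in $\Cl(U)$. By \eqref{eq:hedberg}, the resulting functions $\kappa_j$ form a basis of this complement, which contains $\hat v$ by \eqref{eq:EL}. Hence $\hat v=-\langle\mathcal M^{-1}\Phi,\kappa\rangle$, with $\mathcal M_{jk}=(\kappa_j,\kappa_k)$ and $\Phi_j=L(\kappa_j)$.
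\end{remark}

\subsection{Sharpness of the separation condition}\label{sec:sharp}
We first describe what happens when the two classes differ.

\begin{proposition}\label{prop:count}
Let $U$ have at most countably many holes. Then $\Cl(U)$ is a Hilbert space for $(\cdot,\cdot)$. Let $\Nl$ be the orthogonal complement of $\Cl_0(U)$ in it. For a regular distribution, $\I$ has a unique minimizer $\bar v$ in $\Cl(U)$, and the weak solutions are exactly the strains
\[
\CC^{-1}\Airy(\bar v+h),\qquad h\in\Nl .
\]
If $L$ vanishes on $\Nl$, then $\bar v=\hat v$. Otherwise $(\bar v,\bar v)>(\hat v,\hat v)$.
\end{proposition}
\begin{proof}
By Proposition~\ref{prop:stress}, $\Airy\Cl(U)=\Sigma_w$, which is closed. So $\Cl(U)$ is complete, and $\bar v$ is determined by $(\bar v,w)=-L(w)$ for all $w\in\Cl(U)$. By the same identity and Lemma~\ref{lem:dual}, the weak solutions correspond to those $v\in\Cl(U)$ that satisfy $(v,\phi)=-L(\phi)$ for all $\phi\in\Tl(U)$. This means $v-\bar v\in\Nl$. In particular, $\hat v$ is the orthogonal projection of $\bar v$ onto $\Cl_0(U)$. Finally, $\bar v\in\Cl_0(U)$ if and only if $L(h)=-(\bar v,h)=0$ for all $h\in\Nl$.
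\end{proof}

The cores will be placed inside a self-similar family of tangent disks, a Doyle spiral (see \cite{BDS}). Let $q\approx0.346$ be the root in $(0,1)$ of $q+q^{-1}=1+\sqrt5$, and let $\rho\coloneqq(1-q^2)/(1+q^2)$. Then
\begin{equation}\label{eq:q}
q^4-2q^3-2q^2-2q+1=0,
\end{equation}
and
\begin{equation}\label{eq:tangent}
1+q^2=\rho^2(1+q)^2,\qquad1-\rho=q^2(1+\rho).
\end{equation}
The first identity in \eqref{eq:tangent} reduces to \eqref{eq:q} after clearing denominators. With $S\coloneqq q\Pi$, define the two disks of \emph{generation} $n$ by
\[
D_n^\pm\coloneqq\pm S^nB_\rho(e_1).
\]
Their closures are disjoint and lie in the ring $q^n(1-\rho)\le|x|\le q^n(1+\rho)$. By \eqref{eq:tangent}, each of them is externally tangent to both disks of generation $n+1$ and to one disk of generation $n+2$. It is at positive distance from all other later disks. So all the disks are pairwise disjoint, and for $n\ge0$ they lie in $B_2(0)$. For $n\ge0$, let $\widetilde D_n^\pm$ be the closed disk concentric with $D_n^\pm$ whose radius is smaller by the factor $1-\tau_n$, where $\tau_n\coloneqq q^{3n}/2$.

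\begin{proposition}\label{prop:pack}
Let $\overline B_2(0)\subset\Omega$. Remove from $\Omega$ the origin and, inside each $\widetilde D_n^\pm$ with $n\ge0$, finitely many disjoint closed disks. If the resulting domain $U$ satisfies
\begin{equation}\label{eq:area}
|U\cap D_n^\pm|\le Cq^{5n}\qquad\text{for all }n\ge0,
\end{equation}
then $\Cl_0(U)\ne\Cl(U)$.
\end{proposition}
\begin{proof}
\emph{Step 1 (a conservation law).} For $v\in H^2_0(\Omega)$, let $X_n$ be the average of $v$ over the two points $\pm(1+\rho)S^ne_1$, and let $Y_n$ be its average over the four points $\frac{q^n}{1+q}(\pm1,\pm1)$. Set
\[
W_n\coloneqq Y_n-Y_{n+1},\qquad Q_n(v)\coloneqq q^{-2n}(W_{n+1}-qW_n).
\]
By \eqref{eq:tangent}, all the points entering $X_n$, $X_{n+2}$, $Y_n$, and $Y_{n+1}$ lie on $\partial D_n^+\cup\partial D_n^-$.

Suppose first that $v$ equals an affine function $a^\pm$ on $D_n^\pm$. By symmetry, these four numbers are the values of the affine function $t\mapsto\frac12\big(a^+(tS^ne_1)+a^-(-tS^ne_1)\big)$ at
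\[
t=\frac2{1+q^2},\qquad\frac{2q^2}{1+q^2},\qquad\frac1{1+q},\qquad\frac q{1+q},
\]
respectively. Therefore
\begin{equation}\label{eq:XY}
X_n=Y_n+\beta W_n,\qquad X_{n+2}=Y_{n+1}-\beta'W_n,
\end{equation}
where, by \eqref{eq:q},
\[
\beta=\frac{1+2q-q^2}{(1-q)(1+q^2)}=\frac1{q(1+q)},\qquad\beta'=\frac{q(1-2q-q^2)}{(1-q)(1+q^2)}=\frac{q^2}{1+q}.
\]

For general $v$ we use the inequality
\[
\inf_{a\text{ affine}}\ \max_{\overline D}|v-a|\le C\|\nabla^2v\|_{L^1(D)} .
\]
It holds on every disk $D$ with the same constant, by the embedding $W^{2,1}(D)\subset L^\infty(D)$ \cite[Theorem~4.12]{AF}, the Poincar\'e inequality, and scaling. Thus \eqref{eq:XY} holds up to errors bounded by $C\mu_n$, where $\mu_n\coloneqq\|\nabla^2v\|_{L^1(D_n^+\cup D_n^-)}$. Comparing the expressions for $X_{n+2}$ given by generations $n$ and $n+2$, we get
\[
|W_{n+2}-(q+q^2)W_{n+1}+q^3W_n|\le C(\mu_n+\mu_{n+2}),
\]
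that is,
\begin{equation}\label{eq:cons}
|Q_{n+1}(v)-Q_n(v)|\le Cq^{-2n}(\mu_n+\mu_{n+2}).
\end{equation}

\smallskip
\noindent\emph{Step 2 ($Q_n$ tends to zero on $\Cl_0(U)$).} Let $\phi\in\Tl(U)$. By \eqref{eq:area} and the Cauchy--Schwarz inequality, $\mu_n\le Cq^{5n/2}\|\nabla^2\phi\|_{L^2}$. Since $\phi$ is affine near the origin, $Y_n=\phi(0)$ and $Q_n(\phi)=0$ for large $n$. Summing \eqref{eq:cons} from $n$ to infinity gives
\begin{equation}\label{eq:decay}
|Q_n(\phi)|\le Cq^{n/2}\|\nabla^2\phi\|_{L^2}\qquad\text{for all }n\ge0 .
\end{equation}
Each $Q_n$ is continuous on $H^2_0(\Omega)$, so \eqref{eq:decay} holds on $\Cl_0(U)$.

\smallskip
\noindent\emph{Step 3 (a competitor that violates \eqref{eq:decay}).} Lemma~\ref{lem:bump} provides functions $w_n^\pm\in C_c^\infty(B_2(0))$ with the following properties. The function $|x|^2+w_n^\pm$ is affine on $\widetilde D_n^\pm$. The function $w_n^\pm$ vanishes on $\partial D_n^\pm$ and on the closures of all the other disks of the packing. The supports are locally finite away from the origin, and
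\[
\|\nabla^2w_n^\pm\|_{L^2}\le Cq^n\tau_n^{-1/4}\le Cq^{n/4}.
\]
Take $\zeta_0\in C_c^\infty(\Omega)$ equal to $1$ on $B_2(0)$, and set
\[
v_*\coloneqq\zeta_0|x|^2+\sum_{n\ge0}(w_n^++w_n^-).
\]
The series converges in $H^2_0(\Omega)$. The function $v_*$ is smooth away from the origin and affine on each $\widetilde D_n^\pm$. The holes of $U$ are the removed disks and the origin, so $v_*\in\Cl(U)$. On every circle $\partial D_n^\pm$ we have $v_*=|x|^2$. Hence $Y_n=2q^{2n}/(1+q)^2$, and
\[
Q_n(v_*)=-\frac{2q(1-q)^2}{1+q}\ne0\qquad\text{for all }n .
\]
By Step 2, $v_*\notin\Cl_0(U)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}\textup{(III)}]
The disks in \eqref{eq:round} are disjoint, so $r_i\to0$. If $\liminf_{r\to0}\omega(r)>0$, the holes are separated, with $K_*=\emptyset$, $Z=\{0\}$, and $\lambda=\frac12\inf_i\omega(r_i)>0$. Part (II) applies.

Suppose that the lower limit is zero. A dilation preserves this assumption, so we may assume $\overline B_2(0)\subset\Omega$. Fix one disk $\widetilde D=\widetilde D_n^\pm$ and $\delta>0$. The closed disks $\overline B_{(1+\omega(r))r}(\xi)$ that lie in the interior of $\widetilde D$ and have $\omega(r)<\delta$ form a Vitali cover of that interior. Hence finitely many disjoint ones cover at least the fraction $1-\delta$ of its area. The corresponding cores $\overline B_r(\xi)$ cover at least the fraction $(1-\delta)(1+\delta)^{-2}$. We choose $\delta$ so that they leave uncovered an area of at most $q^{5n}$. Since $|D_n^\pm\setminus\widetilde D_n^\pm|\le\pi q^{5n}$, condition \eqref{eq:area} holds. We obtain an admissible domain \eqref{eq:round}, and $\Cl_0(U)\ne\Cl(U)$ by Proposition~\ref{prop:pack}.

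Given $\CC$, choose $h\in\Nl\setminus\{0\}$. By Proposition~\ref{prop:count}, $\CC^{-1}\Airy h$ is a nonzero weak solution without defects. Let $h\doteq a^i$ on the $i$-th core. If all the $a^i$ vanished, then $h(0)=0$ by continuity, and \eqref{eq:hedberg} would give $h\in H^2_0(U)\subset\Cl_0(U)$, which is impossible. So $a^i\ne0$ for some $i$. Spreading $s$ and $b$ uniformly over the boundary of this core gives a regular distribution with
\[
L(h)=s\,a^i(\xi^i)+\langle\nabla a^i,\Pi b\rangle .
\]
This is nonzero for some pure disclination or some pure dislocation. Proposition~\ref{prop:count} then gives $(\bar v,\bar v)>(\hat v,\hat v)$.
\end{proof}

\begin{remark}
We add three comments on sharpness.
\begin{enumerate}
\item If $\CC$ is constant and $\partial\Omega$ is smooth, the weak solutions in (III) are smooth in $\overline U\setminus\{0\}$, by local regularity for the Dirichlet problem solved by their potentials. They satisfy \eqref{eq:system} classically on $U$, on $\partial\Omega$, and on every circle.
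\item Disjoint collars keep two cores apart by a multiple of the larger radius. No multiple $M$ of the smaller radius suffices. To see this, fill each $\widetilde D_n^\pm$ in stages. At each stage, place disks of a small radius $r$ at those points of the grid $(M+2)r\mathbb Z^2$ whose distance from the complement of the part still uncovered is at least $(M+1)r$. For small $r$ they cover at least the fraction $(M+2)^{-2}$ of that part. So \eqref{eq:area} is reached in finitely many stages.
\item The condition $\Huno(Z)=0$ cannot be replaced by $\Huno(Z)<\infty$, because of the classical non-removable Cantor sets on a line (compare \cite{AB}). Let $\Omega=B_2(0)$ and $J=[-1,1]\times\{0\}$, and fix $0\le g_0\in C_c^\infty(B_1(0))$ with $g_0(0)>0$. Choose $0\le\psi\le1$ equal to $1$ on an open set $G$ containing the rational points of $J$, with $H^1$ norm so small that $g=(1-\psi)g_0$ has nonzero trace on $J$. For $K=Z=J\setminus G$ all holes are points, so $\Cl(U)=H^2_0(\Omega)$. The field $u=g\mathbf 1_{\{x_2>0\}}e_2$ belongs to $H^1(U;\R^2)$. If $v\in C_c^\infty(\Omega)$ equals $x_1^2$ on $B_1(0)$, then $\int_U\Airy v:\nabla u\,\ud x=-2\int_Jg\,\ud\Huno\ne0$. Hence $v\notin\Cl_0(U)$.
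\end{enumerate}
\end{remark}

\section{Conclusions}\label{sec:concl}
Equilibrium with Volterra defects is a minimum problem for the Airy potential on every bounded planar domain. Neither the regularity of the boundary nor the symmetry or homogeneity of the material plays a role. Michell's condition, that the potential be affine on each hole, describes the competitors when the holes are separated, and Theorem~\ref{thm:main}(III) shows that collars of proportional width are the weakest requirement of their kind that guarantees this.

Separation is not necessary for an individual domain. By Proposition~\ref{prop:stress}, a domain with countably many holes satisfies $\Cl_0(U)=\Cl(U)$ exactly when $\nabla^\sym H^1(U;\R^2)$ is dense in $\nabla^\sym LD(U)$. We do not have a purely geometric description of these domains.

\appendix
\section{Technical lemmas}
\begin{lemma}\label{lem:stokes}
Let $V\Subset U$ be a connected open set bounded by disjoint contours, with outer contour $\gamma_0$ and inner contours $\gamma_1,\dots,\gamma_k$. Let $\phi\in\Tl(V)$ equal the affine function $a_j$ near $\overline D_{\gamma_j}$ for $j\ge1$. If $\epsilon\in L^2_\loc(U)$ and $\inc\epsilon=0$, then
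\[
\int_U\epsilon:\Airy\phi\,\ud x=-\sum_{j=1}^k\{m_\epsilon(\gamma_j),a_j\}.
\]
\end{lemma}
\begin{proof}
Convolution with a radial mollifier fixes rigid motions, so it does not change $m_\epsilon(\gamma_j)$. We may thus assume that $\epsilon$ is smooth near $\overline V$. For a local displacement $u$, write $\nabla u=\epsilon+\vartheta\Pi$ and $g\coloneqq\vartheta\phi+\langle\Pi u,\nabla\phi\rangle$. Since $\Pi^2=-\mathrm{Id}$,
\[
\Theta\coloneqq\ud g-\langle\Pi u,\ud\nabla\phi\rangle=\phi\,\ud\vartheta+\langle\nabla\phi,\Pi\epsilon\,\ud x\rangle .
\]
The last expression shows that $\Theta$ is a single-valued form. The first one gives
\[
\ud\Theta=\ud u_1\wedge\ud(\partial_2\phi)-\ud u_2\wedge\ud(\partial_1\phi)=(\epsilon:\Airy\phi)\,\ud x_1\wedge\ud x_2 .
\]
The form $\Theta$ vanishes on $\gamma_0$. On $\gamma_j$, $j\ge1$, it equals $\ud g$, and by \eqref{eq:pair} the increment of $g$ along $\gamma_j$ is $\{m_\epsilon(\gamma_j),a_j\}$. The lemma follows from Stokes' theorem.
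\end{proof}

\begin{lemma}\label{lem:collar}
Let $\Gamma$ be compact and connected with diameter $d>0$, let $\xi\in\Gamma$, and let $\delta=\lambda d$ with $\lambda\in(0,1]$. Let $N$ be the open $\delta$-neighborhood of $\Gamma$. For $w\in H^2(N)$, let $\pi w$ be the affine function with the same mean value and mean gradient as $w$ on $B_{\delta/2}(\xi)$. There is $\chi\in C_c^\infty(N)$, equal to $1$ within distance $\delta/2$ of $\Gamma$, with $|\nabla^k\chi|\le C\delta^{-k}$ for $k\le2$, such that
\[
\|\nabla^2(\chi(w-\pi w))\|_{L^2}\le C_\lambda\|\nabla^2w\|_{L^2(N)}\qquad\text{for all }w\in H^2(N).
\]
\end{lemma}
\begin{proof}
Take a maximal subset of $\Gamma$ that contains $\xi$ and has mutual distances at least $\delta/4$. It has at most $C\lambda^{-2}$ points. Let $G\subset N$ be the union of the open disks of radius $\delta$ centered at these points. Then $G$ contains the $3\delta/4$-neighborhood of $\Gamma$, so we can choose $\chi$ supported in $G$.

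Since $\Gamma$ is connected, any two centers are joined by a chain of centers with steps shorter than $\delta/2$. Consecutive disks in the chain share a disk of radius $\delta/2$. Applying the Poincar\'e inequality along these chains gives $\|f\|_{L^2(G)}\le C_\lambda\delta\|\nabla f\|_{L^2(G)}$ whenever $f$ has mean zero on $B_{\delta/2}(\xi)$. We apply this to $\nabla(w-\pi w)$ and to $w-\pi w$, and conclude by the product rule.
\end{proof}

\begin{lemma}\label{lem:bump}
There are functions $w_n^\pm$ with the properties listed in Step 3 of the proof of Proposition~\ref{prop:pack}.
\end{lemma}
\begin{proof}
Let $D=B_\rho(e_1)$ and $p(x)\coloneqq\rho^2-|x-e_1|^2$, and fix $\tau\in(0,1/2]$. Among the other disks $D_k^\pm$, $k\in\mathbb Z$, exactly six touch $D$. The remaining ones stay at a distance from $D$ that is bounded below. Fix $\zeta\in C_c^\infty(B_2(0)\setminus\{0\})$, equal to $1$ on $D$ and to $0$ on these remaining disks.

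At the $j$-th point of contact, use orthonormal coordinates $(t,y)$ centered at that point, with the $y$-axis pointing into $D$. The neighboring disk lies in $\{y\le0\}$, and $p=2\rho y-y^2-t^2$. Set
\[
g_j\coloneqq t^2+\rho^2\tau,\qquad\eta_j\coloneqq\eta(2\rho y/g_j),
\]
where $\eta\colon\R\to[0,1]$ is smooth, $\eta=0$ on $(-\infty,0]$, and $\eta=1$ on $[1,\infty)$. On $\overline B_{(1-\tau)\rho}(e_1)$ we have $p\ge\rho^2\tau$, so $2\rho y\ge g_j$ and $\eta_j=1$. Therefore
\[
w_\tau\coloneqq p\,\zeta\prod_{j=1}^6\eta_j
\]
equals $p$ on $\overline B_{(1-\tau)\rho}(e_1)$, and it vanishes on $\partial D$ and on the closures of all the other disks.

Within $\spt\zeta$, the derivatives of $\eta_j$ vanish outside $A_j\coloneqq\{0<2\rho y<g_j\}\cap\spt\zeta$. On $A_j$ we have, with constants independent of $\tau$,
\[
|p|\le Cg_j,\qquad|\nabla\eta_j|\le Cg_j^{-1},\qquad|\nabla^2\eta_j|\le Cg_j^{-2}.
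\]
Every term of $\nabla^2w_\tau$ in which both derivatives fall on the functions $\eta_j$ contains the factor $p$. Hence $|\nabla^2w_\tau|\le C+C\sum_jg_j^{-1}\mathbf 1_{A_j}$, and
\[
\int_{\R^2}|\nabla^2w_\tau|^2\,\ud x\le C+C\int_\R\frac{\ud t}{t^2+\rho^2\tau}\le C\tau^{-1/2}.
\]
The functions $w_n^\pm(x)\coloneqq q^{2n}w_{\tau_n}(\pm S^{-n}x)$ have the required properties.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AH} D.~R. Adams and L.~I. Hedberg, \emph{Function Spaces and Potential Theory}, Springer, Berlin, 1996.

\bibitem{AF} R.~A. Adams and J.~J.~F. Fournier, \emph{Sobolev Spaces}, 2nd ed., Academic Press, 2003.

\bibitem{AB} L.~Ahlfors and A.~Beurling, \emph{Conformal invariants and function-theoretic null-sets}, Acta Math., 83 (1950), pp.~101--129.

\bibitem{BDS} A.~F. Beardon, T.~Dubejko, and K.~Stephenson, \emph{Spiral hexagonal circle packings in the plane}, Geom. Dedicata, 49 (1994), pp.~39--70.

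\bibitem{BV} D.~Bucur and N.~Varchon, \emph{A duality approach for the boundary variation of Neumann problems}, SIAM J. Math. Anal., 34 (2002), pp.~460--477.

\bibitem{CL} P.~Cermelli and G.~Leoni, \emph{Renormalized energy and forces on dislocations}, SIAM J. Math. Anal., 37 (2005), pp.~1131--1160.

\bibitem{CDLM} P.~Cesana, L.~De~Luca, and M.~Morandotti, \emph{Semi-discrete modeling of systems of wedge disclinations and edge dislocations via the Airy stress function method}, SIAM J. Math. Anal., 56 (2024); arXiv:2207.02511.

\bibitem{CFM} P.~Cesana, E.~Fabbrini, and M.~Morandotti, \emph{Variational formulation of planar linearized elasticity with incompatible kinematics}, arXiv:2503.18053, 2025.

\bibitem{Chambolle} A.~Chambolle, \emph{A density result in two-dimensional linearized elasticity, and applications}, Arch. Ration. Mech. Anal., 167 (2003), pp.~211--233.

\bibitem{Ciarlet} P.~G. Ciarlet and P.~Ciarlet, Jr., \emph{Another approach to linearized elasticity and a new proof of Korn's inequality}, Math. Models Methods Appl. Sci., 15 (2005), pp.~259--271.

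\bibitem{FCLM} E.~Fabbrini, P.~Cesana, A.~A. Le\'on Baldelli, and M.~Morandotti, \emph{Semidiscrete modeling of dislocation-disclination systems: finite element formulation}, arXiv:2609.29614, 2026.

\bibitem{GT} A.~Giacomini and P.~Trebeschi, \emph{A density result for Sobolev spaces in dimension two, and applications to stability of nonlinear Neumann problems}, J. Differential Equations, 237 (2007); arXiv:math/0510590.

\bibitem{Michell} J.~H. Michell, \emph{On the direct determination of stress in an elastic solid, with application to the theory of plates}, Proc. London Math. Soc., 31 (1899), pp.~100--124.

\bibitem{Moreau} J.~J. Moreau, \emph{Duality characterization of strain tensor distributions in an arbitrary open set}, J. Math. Anal. Appl., 72 (1979), pp.~760--770.

\bibitem{Tartar} L.~Tartar, \emph{Incompressible fluid flow in a porous medium: convergence of the homogenization process}, appendix to E.~S\'anchez-Palencia, Non-Homogeneous Media and Vibration Theory, Lecture Notes in Physics 127, Springer, 1980.

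\bibitem{Temam} R.~Temam, \emph{Navier--Stokes Equations: Theory and Numerical Analysis}, North-Holland, Amsterdam, 1977.

\bibitem{Ting} T.~W. Ting, \emph{St.~Venant's compatibility conditions}, Tensor (N.S.), 28 (1974), pp.~5--12.

\bibitem{Volterra} V.~Volterra, \emph{Sur l'\'equilibre des corps \'elastiques multiplement connexes}, Ann. Sci. \'Ecole Norm. Sup., 24 (1907), pp.~401--517.

\bibitem{Yavari} A.~Yavari, \emph{Compatibility equations of nonlinear elasticity for non-simply-connected bodies}, Arch. Ration. Mech. Anal., 209 (2013), pp.~237--253.

\bibitem{Zhikov} V.~V. Zhikov, \emph{On Lavrentiev's phenomenon}, Russian J. Math. Phys., 3 (1995), pp.~249--269.

\end{thebibliography}

\end{document}
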